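# To Count is to Name: A Short Proof of the Universality of Wander

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tichelman, Huang, Kim and Ceylan (2026) showed that the graph foundation model Wander can approximate the Bayes-optimal predictor on connected graphs with at most $n$ nodes, using two layers and random walks of length $n$. We give a short, self-contained proof of their theorem under the same assumptions. Its only probabilistic estimate is an elementary bound on the chance that two counts are tied, which yields both symmetry breaking and edge coverage. When there are no ties, the hidden states themselves form a copy of the input graph, and a single compactness step supplies the readout. The proof also gives an explicit number of walks, independent of the prior and of the required accuracy.

## 1 Introduction

Random walks let a sequence model read a graph without referring to the names of its nodes or relations. Such models are universal when one walk is long enough to cover the graph (Kim et al., 2025a,b). A walk of length $n$, however, may miss most edges of an $n$-node graph, and separate anonymized walks do not say which nodes they share. Tichelman et al. (2026) overcame this obstacle for their model Wander. In their argument, visit counts tell nodes and relations apart in the first layer, and short walks bring every edge to every node in the second.

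To our knowledge, theirs is the only earlier proof of this result. It passes through six lemmas and ends by inverting a family of representation maps and gluing the resulting functions. This raises a question: *how much of this machinery does the theorem need?* We keep their two-layer strategy and simplify its analysis in two ways, summarized in Table 1.

**(1) One inequality for both layers.** Symmetry breaking fails when two sets of walks are sampled equally often. Coverage fails when a set of walks is sampled as often as the *empty* set. Both failures are ties, and one bound controls them without case distinctions or limit theorems.

**(2) A readout without inversion.** We collect all successful forward passes in one compact space. On this space the target is a function of the head's input, and that function is automatically continuous. The representation need not be injective, so there is nothing to canonize, invert or glue.

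*Table 1: The two proofs.*

| Step | Tichelman et al. (2026) | This paper |
|---|---|---|
| Distinct counts | Strong law for unequal probabilities, binomial asymptotics for equal ones | One inequality (Lemma 2) |
| Edge coverage | Separate estimate and budget | The same inequality, with one set empty |
| Information flow | Identifier lemma, then reconstruction lemma | Hidden states serve as names (Lemma 3) |
| Readout | Canonical representatives, one inverse per class and walk realization, gluing | The identity $g^{-1}(F)=\Phi(f^{-1}(F))$ |
| Number of walks | Finite | Explicit |

## 2 Related work

**Universality through random walks.** Kim et al. (2025a) prove universality for networks that read one anonymized walk, and Flock (Kim et al., 2025b) extends this to knowledge graphs. Both rely on covering walks, so neither argument gives walk length $n$. The theorem below is due to Tichelman et al. (2026). We take from them the use of starting counts and shortest paths, as well as the continuity argument for the Bayes predictor. The conditioning step in Lemma 2 is the one they apply to two equally likely outcomes. We observe that it handles every case and make it quantitative. The resulting inequality is a version of the classical return estimate for a random walk on the integers (Feller, 1968).

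**Universality through identifiers and separation.** Node colors and random features make message passing universal (Dasoulas et al., 2020; Abboud et al., 2021). Those identifiers are supplied with the input, whereas Wander must obtain them from its walks. That separation of inputs implies approximation is a familiar principle (Chen et al., 2019; Dasoulas et al., 2020). We use its standard quotient-map form, as in the study of separating invariants (Dym and Gortler, 2022). None of these results is invoked in our proof.

## 3 Preliminaries

The setting of this section and the next is that of Tichelman et al. (2026).

**Graphs and queries.** A graph $G=(V,E,R,X,Y)$ has typed edges $E\subseteq V\times R\times V$. The *attributes* of a node $v$ are the dimensions $d_X,d_Y$, its features $X_v\in\mathbb R^{d_X}$, and its label $Y_v\in[d_Y]\cup\{\bot\}$, where $\bot$ means unlabeled. Features and labels may be absent. Throughout, $|V|\le n$, $|R|\le m$ and $d_X,d_Y\le b$. Connectivity and distance ignore edge types and directions. A *relabeling* renames nodes, relations, feature dimensions and classes.

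We observe a graph $G$ obtained from a complete graph $G^\star\sim p$ by hiding edges and labels. The prior $p$ and the observation mechanism are defined on isomorphism classes, so they do not depend on names. There are two tasks.

- A *link query* $q=(h_q,r_q,?)$ scores every $t\in V$. The target $T_q(G^\star)_t$ is the indicator of $(h_q,r_q,t)\in E^\star$.
- A *label query* scores every $t$ in a set $V_q$ of unlabeled nodes. The target $T_q(G^\star)_t$ is the one-hot vector of $Y^\star_t$.

The Bayes-optimal predictor is $M_p^\star(G,q)=\mathbb E[T_q(G^\star)\mid G]$.

**Admissible priors.** Split a graph into its continuous attributes and its discrete part, which has finitely many possibilities up to relabeling. Fix the discrete part of an observed pair $(G,q)$. Let $\kappa$ range over its finitely many discrete completions of positive probability, each aligned with $G$. The prior is *admissible* if the following always holds. Given $\kappa$, the observed and hidden continuous attributes $(x,u)$ have a continuous, strictly positive density $p_\kappa$ on a compact set $\mathcal X\times\mathcal U_\kappa$, with $\mathcal X$ independent of $\kappa$. A factor with no coordinates is a point of mass one.

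The observation mechanism depends only on the discrete completion. We write $a_\kappa>0$ for the probability of drawing $\kappa$ and making the fixed discrete observation.

An *input* is a connected observation in the support of $p$, together with a query. The inputs with a given discrete part are therefore parametrized by the compact set $\mathcal X$.

**Random walks.** A walk of length $S$ is a sequence $(v_0,r_1^{\alpha_1},v_1,\dots,r_S^{\alpha_S},v_S)$. Step $j$ traverses the edge $(v_{j-1},r_j,v_j)$ if $\alpha_j=1$, and the edge $(v_j,r_j,v_{j-1})$ if $\alpha_j=-1$. The walk is *non-backtracking* if $v_{j+1}\ne v_{j-1}$ throughout.

## 4 The Wander framework

**Internal representation.** Each relation has a state in $\mathbb R^d$. Each node has a family of tokens in $\mathbb R^d$, indexed by *channels*: one per feature, one per class, and one structure channel. The initial family encodes the node's attributes. All modules are continuous, and none reads the names of nodes or relations.

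**Single layer.** Each of the $L$ layers performs three updates.

1. The *intra-node update* mixes the tokens of each node.
2. The *in-context update* attends to context nodes. As in the original proof, we set it to the identity.
3. The *structural update* samples $K$ walks of length $S$ from a distribution depending on the input. For each walk and channel $i$, a *recording* lists the tokens $(v_j,i)$, the states of the $r_j$, the directions $\alpha_j$, and flags marking $h_q$ and $r_q$. From position $j$, a sequence processor sends a *proposal* to the token $(v_j,i)$. In the structure channel, for $j\ge1$, it also sends one to $r_j$. A *consensus protocol* then updates each state from the proposals it receives.

**Readout.** To score $t$, the link head reads the final structure token of $t$ and the state of $r_q$. The node head reads the final label tokens of $t$. We pad its inputs and outputs with zeros to $b$ classes. The model's output is denoted by $M_{\theta,K}(G,q)$.

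## 5 Theoretical analysis of Wander

**Assumptions.** We use the five assumptions of Tichelman et al. (2026, Appendix C.2).

- **(A1)** The walks are sampled independently. For some $\beta=\beta(n,m)>0$ and on every input, each of these events has probability at least $\beta$: a walk starts at a given node; its first relation is a given relation; it begins with a given non-backtracking walk of length at most $n$.
- **(A2)** The intra-node update can make each token an injective encoding of its node's family of tokens.
- **(A3)** The sequence processor can make each proposal an injective encoding of its recording and position.
- **(A4)** The consensus protocol can make each new state an injective encoding of the old state and the multiset of proposals received.
- **(A5)** Each head can uniformly approximate any continuous function on a compact set.

The original (A1) includes prefixes of length up to $S$, which we do not need. Note that (A1) forces every relation to occur on an edge. As in the original, the hidden dimension may be chosen after $K$. Injectivity is needed only on arguments that can occur.

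**Theorem 1 (Universality).** *Fix $n,m,b\in\mathbb N$, $L\ge2$ and $S\ge n$, and assume (A1)–(A5). For every admissible prior $p$, all $\epsilon,\delta>0$, and every integer*
$$K>\frac{(n^2+m^2+n^3m)^2}{\beta\,\delta^2},$$
*there are parameters $\theta$ such that, for all inputs $(G,q)$,*
$$\Pr\big[\|M_{\theta,K}(G,q)-M_p^\star(G,q)\|<\epsilon\big]>1-\delta .$$

This is the universality theorem of Tichelman et al. (2026, Section 6), with an explicit budget added. The budget depends on the sampler only through $\beta$, so it is uniform even when the walk distribution varies with continuous features. The complete proof is in Appendix A.1.

## 6 Conclusion

The universality of Wander follows from the rarity of ties and from compactness. Once the relevant counts differ, layers that discard no information leave a copy of the graph at every node. Like the original result, ours concerns the framework under (A1)–(A5), and not the trained implementation. The budget can also be very large, since $\beta$ may be exponentially small in $n$. We have not tried to optimize it.

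## References

- R. Abboud, İ. İ. Ceylan, M. Grohe and T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021. arXiv:2010.01179.
- Z. Chen, S. Villar, L. Chen and J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. *NeurIPS*, 2019. arXiv:1905.12560.
- G. Dasoulas, L. Dos Santos, K. Scaman and A. Virmaux. Coloring graph neural networks for node disambiguation. *IJCAI*, 2020. arXiv:1912.06058.
- N. Dym and S. J. Gortler. Low dimensional invariant embeddings for universal geometric learning. arXiv:2205.02956, 2022.
- W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. I, 3rd ed. Wiley, 1968.
- J. Kim, O. Zaghen, A. Suleymanzade, Y. Ryou and S. Hong. Revisiting random walks for learning on graphs. *ICLR*, 2025a. arXiv:2407.01214.
- J. Kim, X. Huang, K. Olejniczak, K. Min, M. Bronstein, S. Hong and İ. İ. Ceylan. Flock: A knowledge graph foundation model via learning on random walks. arXiv:2510.01510, 2025b.
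- L. Tichelman, X. Huang, J. Kim and İ. İ. Ceylan. To learn is to wander: Learning across graphs and tasks with random walks. arXiv:2610.06694, 2026.

## Appendix A: Theoretical analysis

### A.1 Universality

We need two properties of the target.

**Lemma 1 (The Bayes predictor).** *For an admissible prior, $M_p^\star$ is continuous on each set $\mathcal X$. Relabeling an input relabels its output accordingly.*

*Proof.* By Bayes' rule,
$$M_p^\star(x)=\frac{\sum_\kappa w_\kappa(x)\,T_q(\kappa)}{\sum_\kappa w_\kappa(x)},\qquad w_\kappa(x)=a_\kappa\int_{\mathcal U_\kappa}p_\kappa(x,u)\,du .$$
The sums are finite. Each $w_\kappa$ is positive and continuous, because $p_\kappa$ is a positive, uniformly continuous density on a compact product. A relabeling matches the completions of the two inputs bijectively, preserving their weights and relabeling their targets. ∎

The next bound is our only probabilistic estimate.

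**Lemma 2 (Ties are rare).** *Take $K$ independent draws from one distribution, and let $N(B)$ count those in $B$. If $B$ and $C$ are disjoint, with one of them possibly empty, and $s=\Pr[B\cup C]>0$, then*
$$\Pr[N(B)=N(C)]\le (Ks)^{-1/2}.$$

*Proof.* Condition on $J=N(B\cup C)\sim\mathrm{Bin}(K,s)$, and put $\rho=\Pr[B]/s$. A tie requires an even value $J=2k$, and then has probability
$$\binom{2k}{k}\big(\rho(1-\rho)\big)^k\le\binom{2k}{k}4^{-k}\le\frac1{\sqrt{J+1}} .$$
The last step uses $(2k+1)\binom{2k}{k}^2 16^{-k}=\prod_{j=1}^k\big(1-\frac1{4j^2}\big)\le1$. By Cauchy–Schwarz,
$$\Pr[N(B)=N(C)]^2\le\mathbb E\,\frac1{J+1}=\int_0^1(1-s+sz)^K\,dz\le\frac1{Ks}.\qquad∎$$

**Good runs.** Fix $K$ as in the theorem, and choose the injective encodings of (A2)–(A4) in every layer. Define three kinds of sets of walks:

- $O_v$, the walks starting at the node $v$;
- $O_r$, the walks whose first relation is $r$;
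- $W_{v,e}$, the walks that start at $v$ and traverse the edge $e$.

Let $N_l$ count the walks sampled in layer $l$. The samples are *good* if
$$N_1(O_v)\ne N_1(O_{v'}),\qquad N_1(O_r)\ne N_1(O_{r'}),\qquad N_2(W_{v,e})\ne N_2(\emptyset),\tag{1}$$
for all nodes $v\ne v'$, all relations $r\ne r'$, and all $(v,e)\in V\times E$, respectively.

A *run* $\omega$ consists of an input $(G,q)$, a scored node $t$, and a list of $K$ walks for each layer. It is *good* if it satisfies (1). Let $\Phi(\omega)$ be the vector that the head reads at $t$.

**Lemma 3 (Hidden states copy the graph).** *Among good runs of one task, $\Phi(\omega)$ determines $(G,t)$, together with $q$ if it is a link query, up to renaming nodes and relations.*

*Proof.* Let $i$ be the structure channel for link queries and the first label channel for label queries. Let $\sigma(v)$ and $\sigma(r)$ be the token $(v,i)$ and the state of $r$ as they enter the second structural update.

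By (A2)–(A4), a state determines its own earlier values and the multiset of proposals it received in each earlier structural update, including their recordings and positions. Thus $\sigma(v)$ determines $N_1(O_v)$, its number of first-layer proposals from position $0$. Likewise, $\sigma(r)$ determines $N_1(O_r)$, its number of first-layer proposals from position $1$. By (1), $\sigma$ is injective on $V$ and on $R$, so it is a renaming. By (A2) and (A4), $\sigma(v)$ also determines the attributes of $v$.

The vector $\Phi(\omega)$ contains the final token $(t,i)$. It therefore determines $\sigma(t)$ and the channel-$i$ recordings of the second-layer walks starting at $t$. By (1), these walks traverse every edge. Their recorded steps, oriented by the $\alpha_j$, thus form exactly the set
$$\{(\sigma(u),\sigma(r),\sigma(v)):(u,r,v)\in E\},$$
with $\sigma(h_q)$ and $\sigma(r_q)$ flagged for a link query. Every relation and every node other than $t$ lies on an edge, so we have obtained the whole renamed graph. ∎

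We now prove the main result.

*Proof of Theorem 1.* The output dimension is bounded, so we may use the maximum norm. Renaming an input together with its walks, we may assume $V\subseteq[n]$ and $R\subseteq[m]$.

*The samples are good with probability greater than $1-\delta$.* By (A1), each $O_v$ and each $O_r$ has probability at least $\beta$. So does each $W_{v,e}$. Indeed, follow a shortest path from $v$ to a nearest endpoint of $e$, and then cross $e$. This walk has length at most $n$. It does not backtrack, since the distance from $v$ increases along the path and does not decrease in the last step.

Condition (1) therefore compares at most $n^2+m^2+n^3m$ pairs of disjoint sets, each with a union of probability at least $\beta$. By Lemma 2 and a union bound, it fails with probability at most
$$\frac{n^2+m^2+n^3m}{\sqrt{K\beta}}<\delta .$$

*One head is accurate on all good runs.* Fix a task, and let $\Omega$ be the set of its good runs. There are finitely many choices of the discrete part of the input, the node $t$ and the walks. Goodness depends only on these choices, and each leaves a compact set $\mathcal X$ of continuous attributes. Hence $\Omega$ is compact, as a finite disjoint union of compact sets.

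The map $\Phi$ is continuous on $\Omega$. By Lemma 1, so is $f(\omega)=M_p^\star(G,q)_t$. For a label query, $f$ depends only on $(G,t)$. For either task, Lemmas 1 and 3 then show that runs with equal $\Phi$ have equal $f$. Thus $f=g\circ\Phi$ for a function $g$ on the compact set $\Phi(\Omega)$. For every closed set $F$,
$$g^{-1}(F)=\Phi\big(f^{-1}(F)\big)$$
is compact and hence closed, so $g$ is continuous.

By (A5), choose the head of each task within $\epsilon$ of its function $g$. Whenever the samples are good, the error is then less than $\epsilon$ at all scored nodes simultaneously. ∎

### A.2 Architectural variants

The implementation of Tichelman et al. (2026, Appendix A) has further conventions for channels and heads. They are not needed for Theorem 1, but the proof accommodates the following three.

**Random channel order.** If the channels are randomly ordered once per forward pass, condition on that order. The model then runs on a relabeled input, and Lemma 1 transfers the bound.

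**A shared scalar head.** Suppose one head is applied to each label token separately, and the encoding in (A2) includes the token's channel index. Add a class $c$ to the run, and let $i$ be its channel in Lemma 3. Then $\Phi$ also determines $c$, and the proof applies to $f(\omega)=M_p^\star(G,q)_{t,c}$.

**Logit outputs.** If a softmax follows the head, approximate the continuous function $\log(g+\gamma)$ for a small $\gamma>0$. Its softmax is $(g+\gamma)/(1+d_Y\gamma)$, which is within $b\gamma$ of $g$. For a sigmoid, use $\log\frac{g+\gamma}{1-g+\gamma}$, whose sigmoid is within $\gamma$ of $g$. Both maps are Lipschitz, so uniform approximation of the logits suffices.
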